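# Order-Optimal Energy Minimization in Relay Networks with Sleep Modes and Unknown Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract**—A source sends data at a fixed rate through parallel relays that can sleep. The links undergo independent Rayleigh block fading, the second hop is reciprocal, and no node is told the gains. We count the energy of data, training, circuits and wake-ups, and we minimize it over all codes and sleep policies that use feedback only between fading blocks. For blocks of $T\ge6$ slots, the minimum is given by an explicit knapsack problem, up to a factor that depends only on the rate and, logarithmically, on the imbalance between the two hops. A threshold rule with amplify-and-forward attains this order without feedback. For a large pool of identical relays with unit mean gains, small circuit energy $c$ per slot and wake-up energy $Dc$, the minimum energy has order
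$$(c/\ell_*^2)^{1/3}+\big(c/(T\ell_*)^2\big)^{1/5},\qquad \ell_*=1+\ln^+(T/D).$$
For $M$ such relays without circuit energy, it has order $M^{-1/2}+M^{-1/4}T^{-1/2}$. The square-root energy gain of coherent relaying thus becomes a fourth-root gain once $M$ exceeds $T^2$.

## I. Introduction

Waking another relay increases the beamforming gain, but it adds a circuit to power and two channels to learn. Wu, Shroff and Niu [1] studied the tradeoff between beamforming gain and circuit energy for a decode-and-forward protocol, under fast and slow mode transitions. They took the channel state information (CSI) to be exact and left out the transmission energy spent to obtain it. Their work raises three questions that do not depend on a protocol. How little energy can such a network use? Which relays should be awake? What are fast transitions worth?

Earlier work covers parts of these questions. Circuit energy [2] and the cost of CSI [3] have been analyzed for particular cooperative schemes. Dana and Hassibi [4] showed that $M$ amplifying relays with local CSI can reduce the total power by a factor of order $\sqrt M$. For known, constant gains, Niesen and Diggavi [5] approximated the capacity within a constant factor for symmetric networks, and within $O(\log^4M)$ in general. Chern and Özgür [6] gave an $O(\log M)$ additive gap. The energy of synchronization is treated in [7], and the cost of channel estimation in other systems in [8]–[10]. We know of no converse for relay networks that accounts for unknown fading together with observation-dependent sleep.

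This paper makes three contributions. First, we characterize the minimum energy for arbitrary path losses, circuit energies and transition costs, within a factor independent of the number of relays and the coherence time. Second, we show that a decentralized threshold rule attains this order. Third, we derive scaling laws for identical relays. They show that training changes the exponent of the cooperative gain, and that fast transitions act like a reduction of the circuit energy by a squared logarithm.

Section II gives the model. Section III states the main theorem, the scheme and the converse. Section IV compares fast and slow transitions, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

A source reaches a destination through $M$ single-antenna relays. There is no direct link, and the relays do not hear each other. Time is divided into frames of $T\ge6$ slots. In each frame, relay $i$ has gains $g_i\sim\mathcal{CN}(0,\alpha_i)$ from the source and $h_i\sim\mathcal{CN}(0,\beta_i)$ to and from the destination. All gains are independent, within and across frames. Only the variances $\alpha_i,\beta_i>0$ are known. Information is measured in nats.

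### A. Communication process

In slot $t$, the source sends $X_t$, the destination sends $V_t$, and relay $i$ sends $U_{it}$. The channel outputs are
$$Y_{it}=g_iX_t+Z_{it},\qquad Y'_{it}=h_iV_t+Z'_{it},\qquad Y_t=\sum_ih_iU_{it}+Z_t, \tag{1}$$
with independent $\mathcal{CN}(0,1)$ noises. The destination observes $Y_t$. An active relay ($a_{it}=1$) observes $Y_{it}$ and $Y'_{it}$. A sleeping relay ($a_{it}=0$) observes neither and has $U_{it}=0$.

A *scheme* conveys a uniform message $W$ in $n$ slots, where $T$ divides $n$. It may use shared randomness $\omega$, and it is subject only to the following rules.

- The source's symbols in a frame are functions of $W$, $\omega$ and anything that occurred in earlier frames.
- The destination's symbols are functions of $\omega$ and its outputs in earlier frames.
- The pair $(a_{it},U_{it})$ is a function of $\omega$, the earlier observations of relay $i$, and the destination's outputs in earlier frames.

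Thus feedback between frames is free, and no pilot structure is imposed. A relay may store its observations indefinitely and change mode in any slot. Closed-loop signaling inside a frame, such as the CSI feedback in [1], is not included.

### B. Energy consumption model

Relay $i$ spends $c_i\ge0$ in each active slot and $D_ic_i$ on each wake-up, where $D_i\ge1$ is its transition time in slots. All relays start asleep. The *energy per slot* of a scheme is
$$E=\frac1n\,\mathbb E\Big[\sum_t\Big(|X_t|^2+|V_t|^2+\sum_i|U_{it}|^2\Big)+\sum_ic_i\Big(\sum_ta_{it}+D_ik_i\Big)\Big],$$
where $k_i$ is the number of wake-ups of relay $i$. As in [1], the fixed circuit energy of the two end nodes is omitted.

Let $E^\star(R)$ be the infimum of the energy per slot at which rate $R$ is achievable with vanishing error as $n\to\infty$.

## III. Minimum Energy

### A. Problem formulation

Define
$$\psi(a)=\frac{Ta^2}{1+Ta},\qquad d_i=\min\{1,D_i/T\}.$$
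For an energy level $\varepsilon>0$ and a threshold $\ell\ge1$, let
$$u_i=\ell\,\psi(\alpha_i\varepsilon),\qquad w_i=\ell\,\psi(\beta_i\varepsilon),\qquad s_i(\varepsilon,\ell)=\frac{u_iw_i}{1+u_i+w_i}. \tag{2}$$
Here $\psi(\alpha_i\varepsilon)$ is the signal-to-noise ratio (SNR) carried by the estimate of $g_i$ after a pilot of energy $T\varepsilon$. The factor $\ell$ is a selection gain, and $s_i$ has the familiar form of an amplify-and-forward SNR [11].

A *plan* assigns to each relay a probing probability $q_i\in[0,1]$ and a threshold $\ell_i\in[1,1+\ln T]$. Its forwarding probability is $\delta_i=q_ie^{-\ell_i}$. Consider
$$F(\varepsilon)=\max\ \sum_i\delta_i\ln\big(1+s_i(\varepsilon,\ell_i)\big)\quad\text{s.t.}\quad\sum_ic_i(\delta_i+q_id_i)\le\varepsilon, \tag{3}$$
and set
$$\varepsilon^\star=\inf\{\varepsilon:F(\varepsilon)\ge1\},\qquad K=\max\{1,\max_i\beta_i/\alpha_i\}.$$

**Theorem 1.** *For every $R>0$ there is a constant $C_R$, depending only on $R$, such that every network of Section II satisfies*
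$$\frac{\varepsilon^\star}{C_R(1+\ln K)}\le E^\star(R)\le C_R\,\varepsilon^\star .$$
*The upper bound is attained with half-duplex nodes and no feedback.*

If each relay's first hop is on average at least as strong as its second, then $K=1$. The constants produced by the proof are large, so the theorem is a statement about orders.

The theorem follows from three propositions. The first converts constant factors in $F$ into constant factors in energy.

**Proposition 1.** *For $\lambda\ge1$, we have $F(\lambda\varepsilon)\ge e^{-1}\ln\big(1+\lambda F(\varepsilon)/2\big)$.*

*Proof:* From (2), $s_i(\lambda\varepsilon,\ell')\ge\lambda(\ell'/\ell)^2s_i(\varepsilon,\ell)$ for $\ell'\le\ell$. Take an optimal plan and a relay with $\delta>0$, and let $\phi=\delta\ln(1+s)$ be its contribution. Put
$$\delta'=\min\{\lambda\delta,1/e\},\qquad \ell'=\min\{\ell,\ln(1/\delta')\},\qquad q'=\delta'e^{\ell'} .$$
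Then $q'\le\min\{1,\lambda q\}$, so the new plan is feasible at $\lambda\varepsilon$.

If $\lambda\delta\le1/e$, then $\ell\le\ell'+\ln\lambda\le\ell'(1+\ln\lambda)$. Hence $s'\ge\lambda s/(1+\ln\lambda)^2\ge s/2$, and $\phi'\ge\lambda\phi/2$. Otherwise $\delta'=1/e$ and $\ell'=1$. Then $s'\ge\lambda s/\ell^2\ge\lambda\delta s\ge\lambda\phi$.

In both cases $\phi'\ge e^{-1}\ln(1+\lambda\phi/2)$. Sum over the relays and use the subadditivity of $\ln(1+x)$. ∎

### B. Threshold based algorithm

Given a plan, write $s_i=s_i(\varepsilon,\ell_i)$ and
$$m_i=\min\{1,s_i\},\qquad \gamma_i^2=\frac{\varepsilon m_i}{1+u_i+w_i},\qquad k=\lfloor T/2\rfloor-1 .$$
Group the frames into superframes of at least $\max_iD_i$ slots. Independently for each superframe, relay $i$ takes part with probability $q_i$ and otherwise sleeps.

**Algorithm 1: Probe, Threshold and Forward (one frame)**

1. The source and then the destination each send one pilot of energy $T\varepsilon$. Participating relays form the minimum mean square error estimates $\hat g_i$ and $\hat h_i$.
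2. Relay $i$ is selected if $\varepsilon|\hat g_i|^2\ge u_i/2$ and $\varepsilon|\hat h_i|^2\ge w_i/2$. Otherwise it sleeps until the next frame if $D_i\le T$, and stays active but silent if $D_i>T$.
3. The source sends a reference symbol $\sqrt\varepsilon$ and $k-1$ data symbols of modulus at most $\sqrt\varepsilon$.
4. In the next $k$ slots, each selected relay forwards its samples, multiplied by $\gamma_ie^{-j(\arg\hat g_i+\arg\hat h_i)}$.

The algorithm combines the matched forwarding of [4] with opportunistic selection [12].

**Proposition 2.** *For every $R>0$ there is an $L=L(R)$ such that, if $F(\varepsilon)\ge L$, Algorithm 1 achieves rate $R$ with energy per slot at most $(6+3L)\varepsilon$.*

The proof is in Appendix A.

### C. Converse

**Proposition 3.** *Let $H=1+4\ln K$. For each $\eta\in(0,1/2]$ there is a $C_\eta$, depending only on $\eta$, with the following property. For every scheme with energy per slot at most $E$, and every $\varepsilon\ge2E$,*
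$$\frac1nI(W;Y_1,\dots,Y_n,\omega)\le2\eta+C_\eta\Big(\frac E\varepsilon+HF(\varepsilon)\Big).$$

The proof is in Appendix B. A genie observes a random sample of the relays and predicts the signal of the others. Prediction across an intermediate cut is the idea of [5], and the predictor is a Horvitz–Thompson estimator [13].

Unknown fading requires two further steps. On the first hop, a standard mixture bound (see, e.g., [14]) is applied to adaptively sampled noncoherent observations, which produces $\psi$. On the second hop, the genie reruns each sampled relay under channel values that did not occur. This limits the gain from unusually strong channels to the amount the relay has paid for by probing.

*Proof of Theorem 1:* $F$ is nondecreasing, so $F(2\varepsilon^\star)\ge1$. By Proposition 1, $F(2\lambda\varepsilon^\star)\ge L$ for some $\lambda$ depending only on $R$. Proposition 2 gives the upper bound.

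For the lower bound, let $E>E^\star(R)$. Take $\eta=\min\{1/2,R/8\}$ and $\varepsilon=\max\{2,4C_\eta/R\}E$. Fano's inequality and Proposition 3 give $F(\varepsilon)\ge R/(2C_\eta H)$. By Proposition 1, $F(\lambda\varepsilon)\ge1$ for $\lambda=\max\{1,4e^eC_\eta H/R\}$. Hence $\varepsilon^\star\le\lambda\varepsilon$. ∎

## IV. Fast and Slow Mode Transition

### A. Relay selection

Problem (3) is easy to solve within a constant factor. Rounding each $\ell_i$ down to an integer, with $\delta_i$ fixed, preserves feasibility and loses at most a factor 4. Letting a relay mix the integer thresholds then gives a linear program with $O(M\ln T)$ variables. At a vertex, at most one relay mixes two thresholds, and dropping the less valuable one loses at most a factor 2. By Proposition 1, a search over $\varepsilon$ yields a plan with the guarantee of Theorem 1.

With slow transitions, meaning $D_i\ge T$ for all $i$, the choice $\ell_i=1$ loses only a constant factor, because $\ell^2e^{-\ell}$ is bounded. The relays are then admitted in decreasing order of $\ln(1+s_i(\varepsilon,1))/c_i$, the last one fractionally. Unlike the metric $|h_i|^2/E_i^c$ of [1], this index involves both hops and the coherence time.

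### B. Identical relays

Let $\alpha_i=\beta_i=1$, $c_i=c$ and $D_i=D$. Write $d=\min\{1,D/T\}$ and $\ell_*=1+\ln(1/d)$. The symbol $\asymp$ denotes equality up to factors that depend only on $R$.

**Proposition 4.** *If $0<c\le1/\ell_*$, then*
$$\inf_ME^\star(R)\asymp\Big(\frac c{\ell_*^2}\Big)^{1/3}+\Big(\frac c{T^2\ell_*^2}\Big)^{1/5}.$$

*Proof:* Let $\varepsilon_0$ solve $\varepsilon\ell_*^2\psi(\varepsilon)^2=c$. Since $\psi(\varepsilon)$ is within a factor 2 of $\min\{\varepsilon,T\varepsilon^2\}$, the number $\varepsilon_0$ has the stated order.

For $\ell=\ell_*+y$ with $y\ge0$, we have $\ell^2\le\ell_*^2(1+y)^2\le\ell_*^2de^\ell$. Thus $\ell^2\le\ell_*^2(1+de^\ell)$ for all $\ell\ge1$. Together with $s_i\le\ell_i^2\psi(\varepsilon)^2$, this gives $F(\varepsilon)\le\varepsilon\ell_*^2\psi(\varepsilon)^2/c$. Hence $\varepsilon^\star\ge\varepsilon_0$ for every $M$.

Conversely, let $M\ge\varepsilon_0/(cd)$ and spend the budget $\varepsilon_0$ at threshold $\ell_*$. Then $\sum_i\delta_i=\varepsilon_0/((1+e)c)$. Since $(\ell_*\psi(\varepsilon_0))^3\le c\ell_*\le1$, we have $c/(3\varepsilon_0)\le s_i\le1$. So $F(\varepsilon_0)\ge1/20$. Apply Proposition 1 and Theorem 1. ∎

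In this plan, about $\varepsilon_0/c$ relays forward, chosen from about $\varepsilon_0/(cd)$ that probe. Compared with slow transitions ($\ell_*=1$), fast transitions have the effect of dividing $c$ by $\ell_*^2$. Below $c/\ell_*^2\approx T^{-3}$, accurate pilots are no longer affordable, and the exponent drops from $1/3$ to $1/5$.

**Proposition 5.** *If $c=0$, then for every $M$,*
$$E^\star(R)\asymp M^{-1/2}+M^{-1/4}T^{-1/2}.$$

*Proof:* Let $\varepsilon_0$ solve $M\psi(\varepsilon)^2=1$. It has the stated order. Since $\ell^2e^{-\ell}\le1$, we have $F(\varepsilon)\le M\psi(\varepsilon)^2$, so $\varepsilon^\star\ge\varepsilon_0$. The plan $q_i=\ell_i=1$ gives $F(\varepsilon_0)\ge(\ln2)/(3e)$. Apply Proposition 1 and Theorem 1. ∎

In this model, the $\sqrt M$ gain of [4] therefore survives only up to $M\approx T^2$. Cooperation still brings a polynomial saving beyond that point. By comparison, a protocol in which some relay must decode each frame needs source energy at least $R\,\mathbb E[1/\max_i|g_i|^2]\ge R/(1+\ln M)$ per slot, even with free CSI.

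## V. Conclusion

At a fixed rate, the minimum energy of a two-hop network with sleep modes and unknown Rayleigh fading is governed by the knapsack problem (3), and a local threshold rule is order-optimal when $K$ is bounded. We have not determined whether the factor $1+\ln K$ is necessary. Feedback within a frame, and rates that vanish as the network grows, also remain open.

## Appendix A: Proof of Proposition 2

Scale down the $q_i$ of an optimal plan so that $\sum_i\delta_i\ln(1+s_i)=L$. Then $\sum_i\delta_im_i\le L/\ln2\le1.5L$. Each test in step 2 succeeds with probability $e^{-\ell_i/2}$. So the selection indicators $I_i$ of a frame are independent, with means $\delta_i$.

*Energy.* The estimation errors have variance at most $1/(T\varepsilon)$, and $|\hat g_i|^2$ and $|\hat h_i|^2$ are exponential. Therefore
$$\varepsilon\,\mathbb E[|g_i|^2\mid I_i=1]\le1+1.5u_i,\qquad \varepsilon\,\mathbb E[|h_i|^2\mid I_i=1]\le1+1.5w_i. \tag{4}$$
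A selected relay thus spends at most $2\varepsilon m_i$ per forwarded symbol on average. Per slot, the relays radiate at most $3L\varepsilon$, the pilots use $2\varepsilon$, and the source's other symbols use at most $\varepsilon$.

The circuit energy of relay $i$ is at most $c_i(\delta_i+q_i(D_i+2)/T)$ if $D_i\le T$, and at most $2c_iq_i$ otherwise. By (3), these sum to at most $3\varepsilon$. The total is at most $(6+3L)\varepsilon$ for every codeword.

*Rate.* The destination receives $y_t=Gx_t+N_t$, where $x_0=1$, $|x_t|\le1$ and
$$G=\sqrt\varepsilon\sum_iI_i\gamma_ig_ih_ie^{-j(\arg\hat g_i+\arg\hat h_i)}.$$
Given the gains, pilots and selections, the $N_t$ are independent $\mathcal{CN}(0,\sigma^2)$, with $\sigma^2=1+\sum_iI_i\gamma_i^2|h_i|^2$. By (4), $\mathbb E\sigma^2\le1+3L$.

Let the data symbols be independent and uniform on the unit dis$\text{k}$, and let $\hat x_t$ be the projection of $y_t/y_0$ onto that disk. Then
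$$|x_t-\hat x_t|\le\min\Big\{2,\frac{|N_t-x_tN_0|}{|G+N_0|}\Big\}.$$
Given $(G,\sigma)$, subharmonicity yields $\mathbb E\ln|G+N_0|\ge\ln|G|$, and Jensen's inequality yields $\mathbb E\ln|N_t-x_tN_0|\le\ln(\sqrt2\sigma)$. Hence $\mathbb E\ln|x_t-\hat x_t|\le\ln2-\mathbb E\ln^+(|G|/\sigma)$.

Bound the entropy of $x_t-\hat x_t$ by its cross-entropy with the density $1/(4\pi|z|)$ on $|z|\le2$. This gives
$$I(x_t;y_0,y_t)\ge\mathbb E\ln^+|G|-\tfrac12\ln(1+3L)-\ln8. \tag{5}$$

Now multiply all estimation errors by a complex number $\zeta$. Then $G$ becomes a polynomial $G(\zeta)$, which has the law of $G$ whenever $|\zeta|=1$. Subharmonicity gives $\mathbb E\ln^+|G|\ge\mathbb E\ln^+|G(0)|$. By the selection rule, $G(0)\ge S/2$, where $S=\sum_iI_iA_i$ and $A_i=\sqrt{m_is_i}$. Therefore
$$\mathbb E\ln^+|G|\ge J-\ln3,\qquad J=\mathbb E\ln(1+S).$$

Let $S_i$ be the partial sums of $S$. By concavity, independence and $\ln(1+A_i)\ge\frac12\ln(1+s_i)$,
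$$J=\sum_i\mathbb E\Big[I_i\ln\Big(1+\frac{A_i}{1+S_{i-1}}\Big)\Big]\ge\sum_i\delta_i\ln(1+A_i)\,\mathbb E\frac1{1+S}\ge\frac L2e^{-J}.$$
For $L\ge e$, this implies $J\ge\ln(L/2)-\ln\ln L$. So the right side of (5) exceeds $7R$ for some $L$ depending only on $R$.

There are $k-1\ge T/7$ data symbols per frame. Since the inputs are independent, the mutual information of a superframe is at least the sum of the terms (5). The channel is memoryless across superframes, so the channel coding theorem completes the proof. ∎

## Appendix B: Proof of Proposition 3

The letter $C$ denotes absolute constants. We write $\mathbb A[\cdot]$ for the expectation averaged over the $n$ slots, treating a quantity attached to a frame as constant during that frame. The outputs (1) are defined in every slot, whether or not they are observed. Relays that are never active are discarded.

The *history* of a frame consists of $W$, $\omega$ and all system variables of earlier frames. It determines the frame's vectors $X,V\in\mathbb C^T$. It also determines the indicator $b_i$ that relay $i$ is active at some point in the frame, because a relay learns nothing new before its first active slot.

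### A. The plan of a scheme

Set
$$f_i=\mathbb A[a_{it}],\qquad q_i=\mathbb A[b_i],\qquad \ell_i=1+\ln(q_i/f_i).$$
Since $f_i\le q_i\le Tf_i$, this is a plan, with $\delta_i=f_i/e$.

A run of $r$ active slots meets at most $r/T+2$ frames. Hence $q_id_i\le f_i+2D_i\mathbb Ek_i/n$, and the plan costs at most $2E\le\varepsilon$. With $u_i,w_i,s_i$ evaluated at $(\varepsilon,\ell_i)$, we get
$$\sum_if_i\ln(1+s_i)\le eF(\varepsilon). \tag{6}$$

In each frame, draw independent coins $\chi_i$ with mean $f_i/q_i$, and put $o_{it}=\max\{a_{it},b_i\chi_i\}$. Suppose that in each frame $\xi$ is a unit exponential variable given the history, and is independent of the coins. Then, for $z\ge0$,
$$\mathbb A[o_{it}]\le2f_i,\qquad \mathbb A[o_{it}\xi]\le2f_i\ell_i,\qquad \mathbb A[o_{it}\ln(1+z\xi)]\le4f_i\ln(1+z\ell_i). \tag{7}$$
Indeed, $a_{it}\xi\le a_{it}(\ell_i-1)+b_i(\xi-\ell_i+1)^+$, and the right side averages to $f_i\ell_i$. The coins add at most $f_i$ to each of the first two quantities. The third bound follows from $\ln(1+z\xi)\le(1+\xi/\ell_i)\ln(1+z\ell_i)$.

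Below, $\xi$ is always the normalized squared modulus of a Gaussian variable. When that variable has zero variance, take an auxiliary unit exponential instead.

### B. The genie

Define
$$p_i=\begin{cases}0,&u_i>\max\{1,w_i\},\\ \min\{1,Hw_i\},&\text{otherwise.}\end{cases}$$
From (2),
$$w_i\le3s_i\ \text{ if }p_i=0,\qquad u_i\min\{1,w_i\}\le3s_i\ \text{ if }p_i>0. \tag{8}$$
By concavity, it follows that
$$p_i\ln(1+u_i)\le3H\ln(1+s_i). \tag{9}$$

Once for the whole transmission, put each relay $i$ in a set $\mathcal S$ independently with probability $p_i$. Neither $\mathcal S$ nor the coins affect the system. The genie knows $\omega$, $\mathcal S$ and the coins. In each frame it records, in this order:

1. all $h_i$ and $Z'_{it}$, and those $g_i$ with $T\alpha_i\varepsilon>1$;
2. the samples $Y_{it}$ with $i\in\mathcal S$ and $o_{it}=1$;
3. the destination's outputs.

By induction on time, the genie can reproduce $V$ and every action of every relay in $\mathcal S$. Item 1 is independent of $W$ and the earlier record. Let $\mathcal I_2$ and $\mathcal I_3$ be the information about $W$ in items 2 and 3, conditioned on all earlier items, summed over frames and divided by $n$. By the chain rule, it suffices to bound $\mathcal I_2+\mathcal I_3$.

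### C. The first hop

Fix a frame and condition on the record preceding item 2. Given $X=x$, item 2 is independent of $W$ and has a product law $P_x=\bigotimes_{i\in\mathcal S}P^i_x$.

Define reference laws $\tilde P^i_x$ that use the same adaptive rule for choosing the observed slots. If $T\alpha_i\varepsilon\le1$, let $\tilde P^i_x=P^i_x$. Otherwise, draw each observed sample from $\mathcal{CN}(g_ix_t,1+\varepsilon|g_i|^2)$. Let $\tilde P$ be the mixture of $\bigotimes_{i\in\mathcal S}\tilde P^i_{x'}$ over $x'\sim\mathcal{CN}(0,\varepsilon I)$. The information in item 2 is at most the expectation of $D(P_X\|\tilde P)$.

For given $x$, let $\Delta\sim\mathcal{CN}(0,vI)$, where
$$v=\frac{\varepsilon}{1+\|x\|^2/(T\varepsilon)}.$$
The divergence of the law of $x+\Delta$ from the mixing law is at most $\|x\|^2/\varepsilon+T\ln(\varepsilon/v)\le2\|x\|^2/\varepsilon$. A change of measure and Jensen's inequality give
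$$D(P_x\|\tilde P)\le\frac{2\|x\|^2}\varepsilon+\sum_{i\in\mathcal S}\mathcal L_i,\qquad \mathcal L_i=\mathbb E_\Delta D(P^i_x\|\tilde P^i_{x+\Delta}). \tag{10}$$
We claim that
$$\mathbb A[\mathcal L_i]/T\le Cf_i\ln(1+u_i). \tag{11}$$

*Case $T\alpha_i\varepsilon>1$.* After averaging over $\Delta$, an observed slot contributes
$$\ln(1+\varepsilon|g_i|^2)+\frac{|Z_{it}|^2+v|g_i|^2}{1+\varepsilon|g_i|^2}-|Z_{it}|^2 .$$
The noise $Z_{it}$ is independent of $(o_{it},g_i)$, and $v\le\varepsilon$. So the last two terms together have nonpositive mean. Since $\alpha_i\varepsilon\le2\psi(\alpha_i\varepsilon)$, inequality (7) with $\xi=|g_i|^2/\alpha_i$ proves (11).

*Case $T\alpha_i\varepsilon\le1$.* We may assume $b_i=1$. Let $N\ge1$ be the number of observed slots, $y$ the observed vector, and $z$ the restriction of $\sqrt{\alpha_i}x$ to those slots. Put
$$\nu=\alpha_iv,\qquad \theta=\alpha_i\|x\|^2,\qquad \rho=\|z\|^2\le\theta,\qquad \bar u=T\alpha_i^2\varepsilon^2 .$$
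Then
$$\nu\theta\le\bar u,\qquad T\nu^2\le\bar u,\qquad T\nu\le1,\qquad \bar u\le2\psi(\alpha_i\varepsilon). \tag{12}$$

The observation rule does not depend on $x$. Integrating out $g_i$, we find that the log-likelihood ratio of $P^i_x$ to $P^i_0$ is
$$\Lambda(z)=\frac{|z^*y|^2}{1+\|z\|^2}-\ln(1+\|z\|^2).$$
Let $z'$ correspond to $x+\Delta$, and let $\rho'=\|z'\|^2$. For fixed observations, the Gaussian moments are
$$\mathbb E_\Delta(\rho'-\rho)=N\nu,\qquad \mathbb E_\Delta|z'^*y|^2=|z^*y|^2+\nu\|y\|^2,$$
$$\mathbb E_\Delta\big[|z'^*y|^2(\rho'-\rho)\big]=(N+2)\nu|z^*y|^2+(N+1)\nu^2\|y\|^2 .$$
Bound $1/(1+\rho')$ below, and $\ln(1+\rho')$ above, by their tangents at $\rho$. This yields
$$\Lambda(z)-\mathbb E_\Delta\Lambda(z')\le\frac{\nu(N-\|y\|^2)}{1+\rho}+2T\nu^2\|y\|^2+3N\nu\Big|\frac{z^*y}{1+\rho}\Big|^2. \tag{13}$$
The mean of the left side under $P^i_x$ is $\mathcal L_i$.

Each slot is chosen before its noise is seen, so $\mathbb EN\le\mathbb E\|y\|^2\le\mathbb EN+\theta$. The first term on the right of (13) is at most
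$$\nu(N-\|y\|^2)+\frac{\nu\theta}{1+\theta}\|y\|^2 .$$
By (12) and $N\ge1$, its mean is at most $2\bar u\,\mathbb EN$. Likewise, the second term has mean at most $4\bar u\,\mathbb EN$.

For the third term, let $\bar g$ be the posterior mean of $g_i/\sqrt{\alpha_i}$ given $x$ and all $T$ samples $Y_{it}$. Then $|\bar g|^2=\xi\theta/(1+\theta)$ for a unit exponential $\xi$. By the tower property, $z^*y/(1+\rho)$ is the conditional mean of $\bar g$ given the observed samples, and these samples determine $N$. So the third term has mean at most $3\bar u\,\mathbb E[N\xi]$.

Since $N=\sum_to_{it}$, inequality (7) gives $\mathbb A[\mathcal L_i]/T\le18\bar uf_i\ell_i\le36f_iu_i$. In this case $u_i\le\ell_i/T\le1$, which proves (11).

The event $i\in\mathcal S$ is independent of $\mathcal L_i$. Combining (6) and (9)–(11), we obtain
$$\mathcal I_2\le2E/\varepsilon+CHF(\varepsilon). \tag{14}$$

### D. The second hop

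If $Z\sim\mathcal{CN}(0,1)$ is independent of $\Xi$, then the differential entropy $\mathsf h$ satisfies
$$\mathsf h(Z+\Xi)-\mathsf h(Z)\le2\eta+C\ln(1/\eta)\,\mathbb E\ln(1+|\Xi|^2). \tag{15}$$
To see this, bound $\mathsf h(Z+\Xi)$ by the cross-entropy with
$$\frac{1-\eta}\pi e^{-|y|^2}+\frac\eta{\pi(1+|y|^2)^2}.$$
For $|\Xi|\le1$, the first component gives an excess over $\mathsf h(Z)$ of at most $2\eta+|\Xi|^2$. For $|\Xi|>1$, the second gives at most $\ln(1/\eta)+2\ln(2+|\Xi|^2)$.

We construct a prediction of $\sum_ih_iU_{it}$ from the record preceding item 3, and call its error $\Xi_t$. The destination's noise in a frame is independent of that record, of $W$ and of the frame's relay signals. So (15) gives
$$\mathcal I_3\le2\eta+C\ln(1/\eta)\,\mathbb A[\ln(1+|\Xi_t|^2)]. \tag{16}$$

*Channel estimates.* Put $Q_t=\sum_i|U_{it}|^2$ and $\kappa=1+\|V\|^2/(T\varepsilon)$. Then
$$\mathbb A[Q_t/\varepsilon+\ln\kappa]\le E/\varepsilon. \tag{17}$$
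If $T\beta_i\varepsilon>1$, let $\bar h_i=h_i$. Otherwise, let $\bar h_i$ be the posterior mean of $h_i$ given $V$ and all $T$ samples $Y'_{it}$. Its variance is then at most $\beta_i^2\|V\|^2$. In both cases, with $\psi_i=\psi(\beta_i\varepsilon)=w_i/\ell_i$,
$$\varepsilon|\bar h_i|^2\le2\kappa\psi_i\xi_i, \tag{18}$$
where $\xi_i$, the normalized value of $|\bar h_i|^2$, is a unit exponential given the history.

*The prediction.* Let $\mathcal B=\{i:0<p_i<1\}$. For $i\in\mathcal B$ we have $w_i<1/H\le1$ and $u_i\le1$. For these relays, define
$$\zeta_i=\bar h_iU_{it}\mathbf 1\{\xi_i\le\ell_i\},\qquad \zeta'_i=\bar h_iU_{it}\mathbf 1\{\ell_i<\xi_i\le1/\psi_i\}.$$
Let $\mu_i$ be the average of $\zeta'_i$ over the current frame's $h_i$ and $Z'_{i\cdot}$, with the history and the first-hop variables held fixed.

Under other values of $h_i$ and $Z'_{i\cdot}$, the relay may listen in other slots. However, if $i\in\mathcal S$ and $b_i\chi_i=1$, the genie has all $T$ first-hop samples of the relay and can compute $\mu_i$. If $b_i=0$, then $\mu_i=0$. The genie can therefore form the prediction
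$$\sum_{i:\,p_i=1}\bar h_iU_{it}+\sum_{i\in\mathcal B\cap\mathcal S}\frac1{p_i}\Big(\zeta_i+\frac{q_i}{f_i}\chi_i\mu_i\Big).$$

Let $\mathcal U$ consist of the relays with $p_i=0$ and those $i\in\mathcal B$ with $\xi_i>1/\psi_i$. The error $\Xi_t$ is the sum of five terms:
$$\Xi^{(1)}=\sum_i(h_i-\bar h_i)U_{it},\qquad \Xi^{(2)}=\sum_{i\in\mathcal B}(\zeta'_i-\mu_i),\qquad \Xi^{(3)}=\sum_{i\in\mathcal B}\Big(1-\frac{\mathbf 1\{i\in\mathcal S\}}{p_i}\Big)\zeta_i,$$
$$\Xi^{(4)}=\sum_{i\in\mathcal B}\Big(1-\frac{\mathbf 1\{i\in\mathcal S\}\chi_iq_i}{p_if_i}\Big)\mu_i,\qquad \Xi^{(5)}=\sum_{i\in\mathcal U}\bar h_iU_{it}.$$

*The first four terms.* Given the history, each has second moment at most $2\kappa\,\mathbb E[Q_t\mid\text{history}]/\varepsilon$, for the following reasons.

1. The errors $h_i-\bar h_i$ are centered and independent of each other and of the frame's relay signals. Their variances are at most $1/(T\varepsilon)$.
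2. Given also the first-hop variables, the summands of $\Xi^{(2)}$ are independent and centered. By (18), $|\zeta'_i|^2\le2\kappa|U_{it}|^2/\varepsilon$.
3. Given all system variables, $\Xi^{(3)}$ is centered with variance at most $\sum_{i\in\mathcal B}|\zeta_i|^2/p_i$. Here $|\zeta_i|^2\le2\kappa w_i|U_{it}|^2/\varepsilon$ and $p_i\ge w_i$.
4. Likewise, $\Xi^{(4)}$ is centered with variance at most $\sum_{i\in\mathcal B}e^{\ell_i-1}|\mu_i|^2/p_i$. By the Cauchy–Schwarz inequality and (18),
$$|\mu_i|^2\le\frac{2\kappa\psi_i}\varepsilon(\ell_i+1)e^{-\ell_i}\,\mathbb E\big[|U_{it}|^2\mid\text{history, first hop}\big].$$
Finally, $\psi_i(\ell_i+1)/e\le w_i\le p_i$.

Since $\ln(1+y)\le\ln\kappa+y/\kappa$, inequality (17) gives
$$\mathbb A[\ln(1+|\Xi^{(r)}|^2)]\le2E/\varepsilon,\qquad r=1,\dots,4. \tag{19}$$

*The fifth term.* By the Cauchy–Schwarz inequality and (18),
$$|\Xi^{(5)}|^2\le\frac{\kappa Q_t}\varepsilon\sum_{i\in\mathcal U}2a_{it}\psi_i\xi_i .$$
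Consequently,
$$\ln(1+|\Xi^{(5)}|^2)\le\ln\kappa+\frac{Q_t}\varepsilon+\sum_{i\in\mathcal U}a_{it}\ln(1+2\psi_i\xi_i).$$
By (7) and (8), a relay with $p_i=0$ contributes at most $4f_i\ln(1+2w_i)\le24f_i\ln(1+s_i)$ to the average of the last sum. A relay in $\mathcal B$ contributes at most
$$2q_i\psi_i\,\mathbb E\big[\xi_i\mathbf 1\{\xi_i>1/\psi_i\}\big]\le4q_ie^{-\ell_i/w_i}\le4f_ie^{-1/w_i}.$$
For such a relay $1/w_i>4\ln K$. Also $w_i\le K^2u_i$, because $\psi(Ka)\le K^2\psi(a)$. Therefore
$$e^{-1/w_i}\le K^{-2}e^{-1/(2w_i)}\le8w_i^2/K^2\le8u_iw_i\le24s_i .$$
Since $s_i\le1$ on $\mathcal B$, this contribution is also at most $Cf_i\ln(1+s_i)$. By (6) and (17),
$$\mathbb A[\ln(1+|\Xi^{(5)}|^2)]\le E/\varepsilon+CF(\varepsilon). \tag{20}$$

Finally, $\ln(1+|\Xi_t|^2)\le5\sum_{r=1}^5\ln(1+|\Xi^{(r)}|^2)$. Substituting (19) and (20) into (16), and adding (14), proves the proposition. ∎
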